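# The Price of Not Knowing the Duration of an Intermittent Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change of unknown finite duration has to be detected before it ends. We determine, up to a constant factor, the smallest local probability of false alarm at which a stopping time can meet prescribed detection probabilities for all durations in a given set. It is a weighted sum of Neyman–Pearson sizes, and a window-limited CUSUM rule with duration-dependent thresholds attains it. This rule is optimal within a factor $1+o(1)$ for long changes and for short changes in a Gaussian mean. We then compare a single rule with the oracle rules that know the duration. We obtain the cost of matching all oracles, whose leading term is model-free for wide ranges of durations, and the first two terms of the minimax loss in detection probability. We also find weights on the durations under which the loss against every oracle stays bounded.

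## 1. Introduction

A satellite crossing a telescope frame, a burst of hostile network traffic and a brief release of a pollutant all affect the observations for a limited time. An alarm is useful only while the effect lasts, and the observer seldom knows how long that will be.

Sokolov, Spivak, and Tartakovsky (2022), hereafter SST, proposed maximizing a weighted average of the detection probabilities over the possible durations. Their constraint is that the conditional probability of a false alarm in any $m$ consecutive steps be at most $\alpha$. Their main design results (Lemmas 1 and 2 there) bound the operating characteristics of the window-limited CUSUM and finite moving average (FMA) rules. These bounds are one-sided and say nothing about other stopping times. SST leave two questions open. Can the weights be chosen so that the loss against every oracle that knows the duration stays bounded as $\alpha\to0$? How is their criterion related asymptotically to its Lorden-type counterpart?

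Known optimality results concern a single detection probability. The Shewhart rule is optimal for duration one (Pollak and Krieger 2013; Moustakides 2014). Tartakovsky et al. (2021) treated geometric durations and noted that for a fixed duration above one even asymptotic optimality was open. For one fixed duration, Tajer and Heydari (2026) found the exact optimizer of a criterion averaged over the change point, and proved first-order minimaxity of a truncated Shiryaev–Roberts rule for long windows. We know of no earlier converse that determines the joint cost of several durations.

The rule we use is not new. Thresholds that depend on the window length appear in Wang and Willett (2005) and Guépié, Fillatre, and Nikiforov (2012, 2017). In the off-line problem they attain the detection boundary at all scales (Dümbgen and Spokoiny 2001). Walther and Perry (2022) stress that this kind of optimality is too coarse to register Bonferroni-type factors. Those factors are our subject.

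Write $\gamma=m/\alpha$ and $L=\lceil\log\gamma\rceil$. Our results are as follows.

1. We replace the bounds of SST by a two-sided result over all stopping times and all durations simultaneously (Theorem 1). It is sharp up to a constant, and asymptotically exact for durations much longer than $L$ or, in the Gaussian model, much shorter than $L$. In particular, FMA with a head start is asymptotically optimal for long changes of known duration. The theorem holds for both criteria of SST.

2. We find the order of the factor by which $\alpha$ must grow for one rule to match the oracles on a given set of durations (Theorem 2). For an interval $[K_1,K_2]$ with $L\ll K_1\ll K_2\le\gamma^{1-\varepsilon}$, it is asymptotic to $\frac12\log(K_2/K_1)\log(\gamma/\sqrt{K_1K_2})$, whatever the densities.

3. For the Gaussian model we show that fixed weights give unbounded loss, and we exhibit weights that give the smallest possible loss (Theorem 3).

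4. We show that the minimax loss in detection probability over all durations is an explicit constant times $(\log L-\log\log L+O(1))/\sqrt L$. CUSUM attains the leading term (Theorem 4).

Section 2 formulates the problem and Section 3 defines the rules. Section 4 bounds their operating characteristics, and Section 5 proves the converse. Section 6 makes the comparison with oracles. Section 7 discusses what remains open.

## 2. Problem formulation

### 2.1. The i.i.d. model

The observations $Y_1,Y_2,\dots$ are independent. Under a change of duration $k$ after time $\nu$, those with indices in $(\nu,\nu+k]$ have density $f$ and the others have density $g$. Events determined by time $\nu+k$ have the same probability as under a persistent change, whose law we denote by $\mathsf P_\nu$. We write $\mathsf P=\mathsf P_\infty$ and $\mathsf E=\mathsf E_\infty$ when there is no change.

The two laws are distinct and mutually absolutely continuous. With $\lambda_i=\log[f(Y_i)/g(Y_i)]$, we assume
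$$\mathsf E|\lambda_1|^3+\mathsf E_0|\lambda_1|^3<\infty,$$
and put $\mu=\mathsf E_0\lambda_1$ and $\sigma^2=\mathsf{Var}_0\lambda_1$. The *Gaussian model* is $g=\mathcal N(0,1)$, $f=\mathcal N(\theta,1)$ with $\theta>0$. Stopping times $T\ge1$ may use independent randomization.

### 2.2. Classes of procedures and detection measures

As in SST, let
$$\mathsf{LPFA}_m(T)=\sup_{n\ge0}\mathsf P(T\le n+m\mid T>n),\qquad \mathbb C(m,\alpha)=\{T:\mathsf{LPFA}_m(T)\le\alpha\},$$
and $\mathsf{ARL}(T)=\mathsf ET$. Summing $\mathsf P(T>n)\ge(1-\alpha)^{\lceil n/m\rceil}$ over $n$ gives (SST, Proposition 2)
$$\mathsf{ARL}(T)\ge m(1-\alpha)/\alpha\quad\text{for }T\in\mathbb C(m,\alpha).\tag{1}$$

For duration $k$, the worst-case and average detection probabilities are
$$\mathsf{LPD}_k(T)=\inf_{\nu\ge0}\mathsf P_\nu(T\le\nu+k\mid T>\nu),\qquad \mathsf{APD}_k(T)=\frac{\sum_{\nu\ge0}\mathsf P_\nu(\nu<T\le\nu+k)}{\mathsf{ARL}(T)}.$$
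The second, defined when $\mathsf{ARL}(T)<\infty$, is the criterion of Tajer and Heydari (2026). The Lorden-type measure $\mathsf{LPD}^{\rm L}_k$ takes in addition the essential infimum over pre-change histories with $T>\nu$. Thus $\mathsf{LPD}^{\rm L}_k\le\mathsf{LPD}_k\le\mathsf{APD}_k$. The criterion of SST is
$$\mathsf{LPD}_\pi(T)=\inf_{\nu\ge0}\sum_k\pi_k\mathsf P_\nu(T\le\nu+k\mid T>\nu),$$
and it lies between $\sum_k\pi_k\mathsf{LPD}_k(T)$ and $\sum_k\pi_k\mathsf{APD}_k(T)$.

Let $p_k(d)$ be the smallest size of a randomized test of $g$ against $f$ that has power $d$ on $k$ observations. It is an increasing homeomorphism of $[0,1]$. If $\mathsf{LPD}_k(T)\ge d>0$, then $\mathsf P(T\le\nu+k\mid T>\nu)\ge p_k(d)>0$ for all $\nu$, so $\mathsf{ARL}(T)<\infty$.

### 2.3. The optimization problem

A *profile* consists of a finite set $\mathcal D$ of durations and targets $d_k\in(0,1)$, $k\in\mathcal D$. Put $K=\max\mathcal D$ and $p_k=p_k(d_k)$. We seek
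$$\alpha^*=\inf\{\mathsf{LPFA}_m(T):\mathsf{LPD}_k(T)\ge d_k\text{ for all }k\in\mathcal D\}.$$

Given a large integer $L$, divide the durations into *cells*. Each integer below $2L$ is a cell. For $j\ge1$, the range $[2^jL,2^{j+1}L)$ is cut into $L$ cells of $2^j$ consecutive integers. The width $\ell_k$ of the cell containing $k$ satisfies $k/(2L)<\ell_k\le\max\{1,k/L\}$. Let $N(\mathcal D)$ be the number of cells that meet $\mathcal D$, and define
$$F=\sum_{\text{cells }\mathcal C\text{ meeting }\mathcal D}\ \max_{k\in\mathcal C\cap\mathcal D}\frac{p_k}{\ell_k}.\tag{2}$$
For $K<2L$ this is simply $\sum_kp_k$.

Fix $\varepsilon\in(0,1)$. A profile is *regular* if:

- **(R1)** $K\le e^L$, $KF\le e^{-\varepsilon L}$ and $\min_kp_k\ge e^{-4L}$;
- **(R2)** either $\min_kd_k\ge\varepsilon$ or the model is Gaussian.

Condition (R1) implies $e^{-4L}\le p_k\le e^{-\varepsilon L}$. It will turn out to mean that changes are much shorter than the time between false alarms.

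Throughout, $L$ is sufficiently large and limits are taken as $L\to\infty$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $f,g,\varepsilon$ and on parameters declared fixed. They never depend on $m$.

## 3. Likelihood ratio-based rules

A *window* is an integer interval $I=(\nu,\nu+k]$, with left end $\nu$ and right end $\nu+k$. Put $\xi_i=\lambda_i-\mathsf E\lambda_1$, $S_I=\sum_{i\in I}\xi_i$ and $S_k=S_{(0,k]}$. Choose $h_k$ with
$$\mathsf P_0(S_k>h_k)\le d_k\le\mathsf P_0(S_k\ge h_k).$$
By the Neyman–Pearson lemma, $\mathsf P(S_k>h_k)\le p_k\le\mathsf P(S_k\ge h_k)$. With $b_k=h_k+k\mathsf E\lambda_1$, the likelihood ratio of a window of length $k$ is $\exp(b_k+S_I-h_k)$.

From now on windows have lengths in $\mathcal D$, and $I$ *crosses* if $S_I\ge h_{|I|}$. Define
$$T_h=\inf\{n\ge1:\text{some window }(n-k,n]\text{ with }k\le n\text{ crosses}\}.\tag{3}$$
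This is window-limited CUSUM when $\mathcal D=\{1,\dots,K\}$ and $b_k$ is constant. It is the classical FMA rule when $\mathcal D=\{K\}$.

For small $m$, the first full window of a long scan causes a peak in the false alarm probability. We remove it by a head start, in the spirit of Pollak (1985). Let $B=LK$. Simulate observations with nonpositive indices from $g$, conditionally on no window with right end in $(-B,0]$ crossing. Let $\widetilde T_h$ be rule (3) without the restriction $k\le n$.

For a two-sided i.i.d. sequence with density $g$, let $q(n)$ be the probability that some window with right end in $(0,n]$ crosses. The *crossing rate* is $a=q(B)/B$.

## 4. Choosing thresholds

The profile is regular throughout this section.

### 4.1. Crossing probabilities

Let $\psi(t)=\log\mathsf Ee^{t\xi_1}$, so that $\psi(0)=\psi'(0)=0$. Call $t\ge0$ *admissible* if $t\le1$ or the model is Gaussian. Tilting by $t$ means weighting the law of $\xi_1$ by $e^{t\xi_1-\psi(t)}$. Over admissible $t$, the tilted laws have bounded third absolute central moments, and their variance $\psi''(t)\asymp1$ is continuous in $t$.

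**Lemma 1.** *(a) Let $Z=\sum_it_i\xi_i$ be a finite sum with admissible $t_i$. Put $v^2=\sum_it_i^2>0$ and $t_*=\min\{1,\max_it_i\}$. For real $x$ and $0\le y\le\infty$,*
$$\mathsf P(x\le Z\le x+y)\le\frac Cv\min\{1,y+t_*\}\exp\Big(\sum_i\psi(t_i)-x\Big).$$

*(b) For each $k\in\mathcal D$ there is an admissible $s_k$ such that, with $\Gamma_k=s_kh_k-k\psi(s_k)$,*
$$ks_k^2\asymp L,\qquad0<h_k\le C\sqrt{kL},\qquad p_k\asymp\mathsf P(S_k\ge h_k)\asymp L^{-1/2}e^{-\Gamma_k}.$$
*If $s_k<1$, then $h_k=k\psi'(s_k)$.*

*Proof.* (a) Tilt each $\xi_i$ by $t_i$. The Berry–Esseen error for $Z$ is at most $C\max_it_i/v$, and it is zero in the Gaussian model. So an interval of length $y$ has tilted probability at most $C(y+t_*)/v$. Change the measure back, splitting $[x,x+y]$ into unit intervals when $y>1$.

(b) In the Gaussian model take $s_k=h_k/(k\theta^2)$ and use Mills' ratio.

Otherwise, $d_k\ge\varepsilon$ and $p_k\to0$ force $k\to\infty$. The central limit theorem then gives $h_k/\sqrt k\to\infty$. Chebyshev's inequality under $\mathsf P_0$ gives $h_k\le k\psi'(1)+\sigma\sqrt{k/\varepsilon}$. Define $s_k$ by $\psi'(s_k)=\min\{h_k/k,\psi'(1)\}$. Then
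$$0\le h_k-k\psi'(s_k)\le C\sqrt k,\qquad s_k\sqrt k\to\infty,\qquad h_k\asymp ks_k,\qquad\Gamma_k\asymp ks_k^2.$$
Under the tilt $s_k$, the Berry–Esseen theorem gives the event $h_k<S_k\le h_k+A/s_k$ probability at least $(cA-C)/(s_k\sqrt k)$ for large $L$, with $c,C$ independent of the constant $A$. Taking $A$ large yields $\mathsf P(S_k>h_k)\ge ce^{-\Gamma_k}/(s_k\sqrt k)$. Part (a) gives the reverse bound for $\mathsf P(S_k\ge h_k)$. Finally, $\log(1/p_k)\asymp L$ implies $ks_k^2\asymp L$. ∎

We measure the separation of two windows by
$$\delta=\delta(I,J)=\frac{L\,|I\triangle J|}{\max\{|I|,|J|\}}\le2L.$$
If $I\ne J$ have lengths $k\le k'$, then $|I\triangle J|\ge\max\{1,k'-k\}$, and therefore
$$\delta\ge L/(k+1).\tag{4}$$

**Lemma 2.** *Let $I,J$ have lengths $k\le k'$ and $\delta\ge1$. Put $y=4\log\delta$. Then*
$$Q(I,J):=\mathsf P(S_I\ge h_k-y,\ S_J\ge h_{k'}-y)\le C\Big(p_k+\frac k{k'}p_{k'}\Big)e^{-c\delta}.$$

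*Proof.* Write $s=s_k$ and $s'=s_{k'}$. By (4), both are at most $C\sqrt\delta$. A factor $e^{(s+s')y}$ can therefore be absorbed into $Ce^{-c\delta}$.

Suppose $k'\le L^2k$. Apply Lemma 1(a) to $Z=(sS_I+s'S_J)/2$, for which $v^2\ge cL$. Use convexity of $\psi$ on $I\cap J$, and $\psi(t/2)\le\psi(t)/2-ct^2$ on $I\triangle J$. Since $s^2,s'^2\ge cL/k'$,
$$\sum_i\psi(t_i)\le\tfrac12\big[k\psi(s)+k'\psi(s')\big]-c\delta.$$
Hence
$$Q(I,J)\le C\sqrt{p_kp_{k'}}\,e^{-c\delta}\le C\sqrt{k'/k}\,\Big(p_k+\frac k{k'}p_{k'}\Big)e^{-c\delta}.$$
Either $k'\le2k$, or $\delta\ge L/2$ and $\sqrt{k'/k}\le2\delta$. In both cases the square root can be absorbed.

Suppose $k'>L^2k$. Then $s'\le s$ and $s'h_k\le C$. Since $\psi$ is nonnegative and increasing, Chernoff's bound for $(s-s')S_I+s'S_J$ gives
$$Q(I,J)\le\exp(-\Gamma_k-\Gamma_{k'}+s'h_k+sy)\le CLp_kp_{k'}e^{sy}.$$
Now use $p_{k'}\le e^{-\varepsilon L}$ and $\delta\le2L$. ∎

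For a cell of width $\ell$, a *box* is the set of windows with length in that cell and right end in $(i\ell,(i+1)\ell]$, for some integer $i$. A family of windows is *$n$-sparse* if it has at most $n$ members in each box.

**Lemma 3.** *Let $\mathcal I$ be $n$-sparse and let $R\ge1$.*

*(a) For any integer $t$ and window $J$, at most $CnR^3$ windows $I\in\mathcal I$ contain $t$ and satisfy $\delta(I,J)\le R$.*

*(b) Consider the overlapping pairs in $\mathcal I$ that have $\delta\ge R$ and right ends in a given interval of length $B'\ge K$. The sum of $Q(I,J)$ over these pairs is at most $Cn^2B'Fe^{-cR}$.*

*Proof.* (a) If $R\le L/2$, the lengths of $I$ and $J$ are within a factor of two, and corresponding ends differ by at most $4R\ell_{|J|}$. This leaves $O(R^2)$ boxes. If $R>L/2$, note that only $O(L^2)$ cells meet $[1,K]$, and each has $O(L)$ boxes with a window containing $t$.

(b) Fix $t$ and one window of the pair. By (a), the sum of $e^{-c\delta}$ over its partners that contain $t$ is at most $Cne^{-cR}$, with a smaller $c$. Order each pair so that $|I|\le|J|$ and apply Lemma 2. For the term $p_{|I|}$, fix $I$; then $J$ contains the first or the last point of $I$. For the term $p_{|J|}|I|/|J|$, fix $J$ and write $|I|=\sum_t\mathbf 1\{t\in I\}$, where $t$ takes at most $3|J|$ values. Finally, the sum of $p_{|I|}$ over members of $\mathcal I$ ending in the interval is at most $3nB'F$. ∎

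**Lemma 4.** *Let $M$ be the maximum of $S_I-h_{|I|}$ over a nonempty subset of a box. Let $\ell$ be the width of its cell and $\bar p$ the largest $p_k$ in the cell. Then*
$$\mathsf P(0\le M\le y)\le C\bar p\,\min\{1,(y+1)/\sqrt\ell\},\qquad0\le y\le\infty.$$

*Proof.* For $\ell=1$ use Lemma 1(b). Otherwise let $k\in\mathcal D$ have the smallest $h_k$ in the cell, and put $s=s_k\le C/\sqrt\ell$. The windows of the box share a core $G$ with $k-2\ell\le|G|\le k$. Thus $M=S_G-h_k+V$, where $V$ is independent of $S_G$. Moreover $V\le V_1+V_2$, where $V_1,V_2$ are independent copies of $\max_{0\le j\le2\ell}S_j$. Conditionally on $V$, Lemma 1 bounds the probability by $Cp_k\min\{1,s(y+1)\}e^{sV}$. Doob's $L^2$ inequality for the submartingale $e^{sS_j/2}$ gives $\mathsf Ee^{sV_1}\le4e^{2\ell\psi(s)}\le C$. ∎

### 4.2. Operating characteristics

We use Harris's inequality: increasing events of independent variables are nonnegatively correlated (Harris 1960). Its use in bounding false alarms, and the detection bound below, follow Guépié, Fillatre, and Nikiforov (2017) and SST.

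**Proposition 1.** *Both $T_h$ and $\widetilde T_h$ satisfy $\mathsf{LPD}^{\rm L}_k\ge d_k$ for all $k\in\mathcal D$. For every $m$,*
$$\mathsf{LPFA}_m(T_h)\le q(m)\le C(m+\ell_K)F,\qquad\mathsf{LPFA}_m(\widetilde T_h)\le(1+o(1))\,ma\le CmF.$$

*Proof.* A rule that has not stopped by time $\nu$ stops by $\nu+k$ if $(\nu,\nu+k]$ crosses. Under $\mathsf P_\nu$ this event is independent of the past and has probability at least $d_k$.

The event $\{T_h>n\}$ is decreasing in the $\xi_i$, and crossing is increasing. Harris's inequality gives $\mathsf{LPFA}_m(T_h)\le q(m)$. This step holds for arbitrary thresholds and for infinite $\mathcal D$. Summing Lemma 4 over boxes gives the bound on $q(m)$. In particular, $a\le CF$ and $q(B)\le CLKF\to0$.

Let $A_j$ be the event that a window with right end $j$ crosses in the two-sided sequence. Then
$$\mathsf P(\widetilde T_h=n\mid\widetilde T_h\ge n)=\mathsf P(A_n\mid\text{no }A_j,\ -B<j<n).$$
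Let $\Omega_0=\{\text{no }A_j,\ -B<j\le n-B-K\}$. By Harris's inequality, the conditioning event has probability at least $\mathsf P(\Omega_0)(1-2q(B))$. By independence, its intersection with $A_n$ has probability at most
$$\mathsf P(\Omega_0)\,\mathsf P(A_n,\ \text{no }A_j\text{ for }n-B<j<n).$$
By stationarity, the last factor is at most each of the $B$ numbers $\mathsf P(A_i,\ \text{no }A_j\text{ for }0<j<i)$, $1\le i\le B$. These sum to $q(B)$. So the conditional probability is at most $a/(1-2q(B))$ for every $n$, which proves the last claim. ∎

Harris's inequality also gives $q(m)\le1-\prod_k\mathsf P(S_k<h_k)^m$, which is the bound of SST. When small, that bound has order $m\sum_kp_k$, and this exceeds $mF$ by a factor of at least $\min_k\ell_k$.

### 4.3. The crossing rate for long changes

The next lemma uses the double sum method of Pickands (1969). Closely related evaluations for scan statistics are due to Siegmund and Venkatraman (1995), Chan and Lai (2006), and Kabluchko and Wang (2014). We give the proof for the thresholds needed in Section 6.

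**Lemma 5.** *Let $L=\lceil\log\gamma\rceil$ and $\mathcal D=\{K_1,\dots,K_2\}$, with $K_1/L\to\infty$ and $K_2\le\gamma^{1-\varepsilon}$. Suppose that $p_k\sim xk/(2\gamma\log(\gamma/k))$ uniformly on $\mathcal D$, for a fixed $x>0$. Then*
$$\gamma a\to x\quad\text{if }K_1=K_2,\qquad\gamma a\sim x\sum_{k\in\mathcal D}\frac{\log(\gamma/k)}{2k}\quad\text{if }K_2\ge2K_1.$$

*Proof.* Here $s_k\to0$. Put $v_k=\psi''(0)s_k^2\asymp1/\ell_k$. Since $\Gamma_k\sim kv_k/2$, Lemma 1 gives $v_k\sim2\log(\gamma/k)/k$. The two claims therefore read $a\sim p_Kv_K$ and $a\sim\frac14\sum_kp_kv_k^2$. In each case the right side has order $F$.

*Local probabilities.* Fix $k$ and write $s=s_k$. Let $k'=k+O(\ell_k)$ and $z=O(1)$. Tilting by $s$ and applying the Berry–Esseen theorem gives
$$\mathsf P(S_{k'}\ge h_k+z/s)\sim\frac{e^{k'\psi(s)-sh_k-z}}{\sqrt{2\pi kv_k}}\sim p_ke^{(k'-k)\psi(s)-z}.\tag{5}$$
Indeed, the level is within $O(1/s)=o(\sqrt k)$ of the tilted mean, and the error $O(k^{-1/2})$ is $o((kv_k)^{-1/2})$. The same holds with strict inequality. For $k'\in\mathcal D$ we have $p_{k'}\sim p_k$, so (5) implies $s(h_{k'}-h_k)=(k'-k)\psi(s)+o(1)$.

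Fix an integer $R$, and put $n=R\ell_k$ and $u=nv_k$. Let $Z,Z'$ be independent walks with increments $s\xi-\psi(s)$. In the time scale $t=iv_k$, they converge to independent copies of $W(t)-t/2$, where $W$ is Brownian motion. A change of measure at first passage times gives
$$H(u):=\mathsf E\exp\max_{t\le u}\big(W(t)-t/2\big)=1+\mathsf E\max_{t\le u}\big(W(t)+t/2\big)\sim u/2\quad(u\to\infty).$$

A *square* consists of the windows obtained from a window $I_0$ of length $k$ by adding $i$ points on the left and $j$ on the right, $0\le i,j\le n$. Assume their lengths lie in $\mathcal D$. For these windows,
$$s(S_I-h_{|I|})=s(S_{I_0}-h_k)+Z_i+Z'_j+o(1).$$
Condition on the walks and apply (5). By Lemma 1(a), the conditional crossing probability is at most $Cp_k\exp(\max Z+\max Z')$. The exponential is bounded in $L^2$ by Doob's inequality, so we may pass to the limit. A square therefore contains a crossing window with probability $(1+o(1))p_kH(u)^2$.

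A *segment* consists of $n+1$ consecutive windows of length $k$. The same argument, with (5) applied to their common part, gives crossing probability $(1+o(1))p_k\mathsf E\exp\max_i(Z_i+Z'_{n-i})$. After the change of measure $e^{Z'_n}$, the process $Z_i+Z'_{n-i}-Z'_n$ converges to $\sqrt2W(t)-t$. So this probability is $(1+o(1))p_kH(2u)$.

Now restrict $i,j$ to multiples of $\eta\ell_k$, where $\eta$ is a negative power of two. The limiting constants are multiplied by a factor that tends to one as $\eta\to0$, uniformly in $R$. Indeed, by the strong Markov property, a limiting path that hits a level is within $\eta^{1/3}$ of it at the next grid point, with probability tending to one.

*Summation.* If $K_1=K_2$, tile the windows by segments of $R\ell_K$ windows. Otherwise regard a window as the pair of its ends, and in each range of lengths $[2^jL,2^{j+1}L)$ tile by squares of side $R2^j$. Retain the tiles whose windows all end in $(0,B]$ and have lengths in $\mathcal D$ and in that range.

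The remaining windows either end within $O(R\ell_K)$ of $0$ or $B$ or, in the second case, lie in $O(R)$ cells per range. In that case each cell contributes order $1/\gamma$ to $F$, and $N(\mathcal D)$ is at least $cL$ times the number of ranges. By Lemma 4, the remaining windows contribute $o(BF)$ to $q(B)$. The union bound over tiles, followed by $R\to\infty$, gives the claimed upper bounds.

For the lower bounds, let $R$ be a perfect square. Keep only the grid windows at distance at least $\sqrt R\,\ell_k$ from the boundary of their tile. They form a $C\eta^{-2}$-sparse family, and overlapping members of different tiles have $\delta\ge\sqrt R/2$. Apply Bonferroni's inequality to the tiles. Overlapping pairs contribute at most $C\eta^{-4}BFe^{-c\sqrt R}$ by Lemma 3(b). Disjoint pairs contribute at most $(C\eta^{-2}BF)^2=o(BF)$ by independence. Let $L\to\infty$, then $R\to\infty$, then $\eta\to0$. ∎

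## 5. Optimality among all stopping times

For a window $I$ with nonnegative left end, define
$$u_I=\min\{1,\exp(S_I-h_{|I|})\}.$$
The next lemma says that a rule meeting the targets must stop inside windows whose values $u_I$ have a large total. We then show that, on average, one alarm can collect only a bounded total from a sparse family.

**Lemma 6.** *For any $d_k\in(0,1)$, without regularity assumptions, if $\mathsf{ARL}(T)<\infty$ and $\mathsf{APD}_k(T)\ge d_k$, then*
$$p_k\,\mathsf{ARL}(T)\le\mathsf E\sum_{I\ni T,\ |I|=k}u_I\le k.$$

*Proof.* Let $r=\mathsf E(e^{S_k-h_k}-1)^+$. The form of the Neyman–Pearson test gives $d_k=e^{b_k}(p_k+r)$. For $I=(\nu,\nu+k]$, the sum $S_I$ is independent of $\{T>\nu\}$. Hence
$$\mathsf P_\nu(T\in I)=e^{b_k}\mathsf E[e^{S_I-h_k};T\in I]\le e^{b_k}\big(\mathsf E[u_I;T\in I]+r\,\mathsf P(T>\nu)\big).$$
Sum over $\nu$, compare with $d_k\mathsf{ARL}(T)$, and cancel $r\,\mathsf{ARL}(T)$. The second inequality holds because at most $k$ windows of length $k$ contain $T$. ∎

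**Theorem 1.** *Let the profile be regular. Every stopping time with finite $\mathsf{ARL}$ and $\mathsf{APD}_k(T)\ge d_k$ for all $k\in\mathcal D$ satisfies*
$$F\cdot\mathsf{ARL}(T)\le C,\tag{6}$$
$$\sum_{k\in\mathcal D}p_k\cdot\mathsf{ARL}(T)\le1+CK/L\quad\text{if }K<L,\tag{7}$$
$$a\cdot\mathsf{ARL}(T)\le1+o(1)\quad\text{if }\min\mathcal D/L\to\infty.\tag{8}$$
*Consequently, for all $m$,*
$$\alpha^*\asymp\min\{1,mF\}.$$
*Suppose also that $mF\to0$. Then $\alpha^*\sim m\sum_kp_k$ in the Gaussian model with $K=o(L)$, and $\alpha^*\sim ma$ in any model with $\min\mathcal D/L\to\infty$. The rule $\widetilde T_h$ attains these values. They are unchanged if $\mathsf{LPD}_k$ is replaced by $\mathsf{LPD}^{\rm L}_k$ or $\mathsf{APD}_k$ in the definition of $\alpha^*$.*

*Proof.* Put $\Theta=F\cdot\mathsf{ARL}(T)$.

*Proof of (6).* In each cell meeting $\mathcal D$, select a duration $k$ with the largest $p_k$. Split the windows of that length into $\ell_k$ classes by their left end modulo $\ell_k$. Keep the class that contributes most to the expectation in Lemma 6. The resulting family $\mathcal I$ is $1$-sparse, and
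$$\Theta\le\mathsf E\sum_{J\in\mathcal I,\ J\ni T}u_J.\tag{9}$$

For $R\ge1$ let $w(I,J)=\min\{1,(R/\delta(I,J))^4\}$, with $w(I,I)=1$. Call a pair *bad* if $\min\{u_I,u_J\}>w(I,J)$. A bad pair has $\delta>R$, and the probability that it is bad is at most $Q(I,J)$.

If the sum in (9) is nonempty, let $I^*$ maximize $u_I$ in it. For each term, either $u_J\le w(I^*,J)$ or the pair $\{I^*,J\}$ is bad. Therefore
$$\sum_{J\in\mathcal I,\ J\ni T}u_J\le\sum_{J\in\mathcal I,\ J\ni T}w(I^*,J)+\#\{\text{bad pairs in }\mathcal I\text{ with }T\in I\cap J\}.\tag{10}$$
By Lemma 3(a), applied on dyadic ranges of $\delta$, the first sum on the right is at most $CR^3$.

Group the pairs according to the interval $[jK,(j+1)K)$ that contains their smaller left end. A pair in group $j$ can contain $T$ only if $T>jK$, and this event is independent of whether the pair is bad. The right ends of such a pair lie in $(jK,(j+3)K]$. By Lemma 3(b), the expected count in (10) is at most
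$$CKFe^{-cR}\sum_{j\ge0}\mathsf P(T>jK)\le Ce^{-cR}(\Theta+KF).$$
Since $KF\le1$, we obtain $\Theta\le CR^3+Ce^{-cR}(\Theta+1)$. As $\Theta$ is finite, a large constant $R$ gives (6).

*Proof of (7).* Now $F=\sum_kp_k$. By (4), distinct windows have $\delta\ge\delta_0=L/(K+1)\ge1$. Take $R=1$. The first sum on the right of (10) is at most $1+C/\delta_0$. Lemma 3(b), applied with $\delta_0$, bounds the expected count by $Ce^{-c\delta_0}(\Theta+1)$. Together with (6), this gives $\Theta\le1+C/\delta_0$.

*Proof of (8).* Now $s_k\le1/2$ and $\min_k\ell_k\to\infty$. Lemma 1 gives
$$1-d_k\le e^{b_k}\mathsf E[e^{S_k-h_k};S_k\le h_k]\le e^{b_k}\sum_{j\ge0}e^{-j}\,\mathsf P(S_k\ge h_k-j-1)\le Ce^{b_k}p_k.$$
Call $I=(\nu,\nu+k]$ *high* if $S_I\ge h_k+3\log\ell_k$. Then
$$e^{b_k}\ell_k^3\sum_{\nu\ge0}\mathsf P(I\text{ is high},\ T>\nu+k)\le\sum_{\nu\ge0}\mathsf P_\nu(T>\nu+k)\le(1-d_k)\mathsf{ARL}(T).$$
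So the expected number of high windows that end strictly before $T$ is at most
$$C\,\mathsf{ARL}(T)\sum_kp_k\ell_k^{-3}\le C\Theta/\min_k\ell_k=o(1).\tag{11}$$

Cut time into blocks of length $B+K$. Call a block high if a high window ends in its last $B$ positions. This event depends only on the observations in the block. By Lemma 4 with $y=3\log\ell$, its probability is at least $q(B)-o(BF)$.

Among the blocks whose left end is less than $T$, all but one end strictly before $T$. By (11) and independence,
$$\big(q(B)-o(BF)\big)\sum_{j\ge0}\mathsf P\big(T>j(B+K)\big)\le1+o(1).$$
The sum lies between $\mathsf{ARL}(T)/(B+K)$ and this number plus one. Since $K/B\to0$, $BF\to0$ and $\Theta\le C$, inequality (8) follows.

Finally, (1) gives $\mathsf{LPFA}_m(T)\ge m/(m+\mathsf{ARL}(T))$. So (6)–(8) bound $\alpha^*$ from below for the weakest of the three detection requirements. Proposition 1 gives the matching upper bounds for the strongest, using $a\le\sum_kp_k$ in the Gaussian model. ∎

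Condition (R2) cannot simply be dropped. Let $g$ and $f$ be Bernoulli with parameters $1/2$ and $3/4$, and let $T$ be the time at which the first run of $K$ ones is completed. Then $\mathsf{APD}_k(T)\ge(3/2)^k/\mathsf{ARL}(T)$ for $k\le K$, while a test of size $p$ has power at most $(3/2)^kp$. Hence $T$ meets the profile with $p_k=1/\mathsf{ARL}(T)$ for all $k\le K$. This profile satisfies (R1) with $L=K$ and $\varepsilon=1/2$, yet $F\cdot\mathsf{ARL}(T)=K$.

## 6. Comparison with oracle rules

From now on $\alpha\to0$, $m$ may vary with $\alpha$, $\gamma=m/\alpha$ and $L=\lceil\log\gamma\rceil$. The value of the oracle for duration $k$ is
$$O_k=\sup_{T\in\mathbb C(m,\alpha)}\mathsf{LPD}_k(T).$$

**Lemma 7.** *Fix $X\ge0$. Let $k\le\gamma^{1-\varepsilon}$ and, unless the model is Gaussian, $k\ge L/\mu-X\sqrt L$. Then $p_k(O_k)\asymp\ell_k/\gamma$, and $O_k\ge c$ in the non-Gaussian case. Moreover,*
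$$p_k(O_k)\sim\frac1\gamma\quad\text{if }k=o(L),\qquad p_k(O_k)\sim\frac k{2\gamma\log(\gamma/k)}\quad\text{if }k/L\to\infty.$$

*Proof.* Consider the one-point profile with $p_k=x\ell_k/\gamma$, for a constant $x>0$. The test that rejects when $\sum_{i\le k}\lambda_i\ge\log(\gamma/x)$ has size at most $x/\gamma$. For $k\ge L/\mu-X\sqrt L$, the central limit theorem therefore gives $d_k\ge c$, with $c$ independent of $x$. So for large $L$ the profile is regular, with a parameter independent of $x$.

Theorem 1 gives $\alpha^*\asymp x\alpha$, with constants independent of $x$. If $\alpha^*<\alpha$ then $O_k\ge d_k$, and if $\alpha^*>\alpha$ then $O_k\le d_k$. Taking $x$ small and then large proves the first claims.

For the two equivalents, take $p_k$ equal to $x$ times the stated value. Theorem 1 and Lemma 5 give $\alpha^*\sim x\alpha$. Let $x\to1$ from both sides. ∎

### 6.1. The price in false alarms

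Let $\rho(\mathcal D)=\alpha^*/\alpha$ for the profile $d_k=O_k$. This is the factor by which the false alarm probability must grow for one rule to match every oracle in $\mathcal D$.

**Theorem 2.** *Let $\max\mathcal D\le\gamma^{1-\varepsilon}$ and $\alpha N(\mathcal D)\to0$. Unless the model is Gaussian, let $\min\mathcal D\ge L/\mu$.*

*(i) $\rho(\mathcal D)\asymp N(\mathcal D)$.*

*(ii) In the Gaussian model with $\max\mathcal D=o(L)$, $\rho(\mathcal D)\sim|\mathcal D|$.*

*(iii) Let $\mathcal D=\{K_1,\dots,K_2\}$ and $K_0=\max\{K_1,L\}$. If $K_2/K_0\to\infty$, then*
$$\rho(\mathcal D)\sim\frac12\log\frac{K_2}{K_0}\,\log\frac\gamma{\sqrt{K_0K_2}}.$$

For example, covering all durations from $L/\mu$ to $\gamma^\beta$, with $0<\beta<1$, costs a factor asymptotic to $\frac14\beta(2-\beta)\log^2\gamma$.

*Proof.* By Lemma 7, $F\asymp N(\mathcal D)/\gamma$. Since $N(\mathcal D)=O(L^2)$, the profile is regular for a smaller $\varepsilon$. Parts (i) and (ii) follow from Theorem 1 and Lemma 7.

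For (iii), choose $\omega\to\infty$ with $\log\omega=o(\log(K_2/K_0))$. Let $a'$ be the crossing rate of the profile restricted to $k\ge\omega K_0$. By Lemmas 5 and 7,
$$\gamma a'\sim\sum_{\omega K_0\le k\le K_2}\frac{\log(\gamma/k)}{2k}=\frac12\log\frac{K_2}{K_0}\log\frac\gamma{\sqrt{K_0K_2}}+O(L\log\omega).$$
The main term is at least $cL\log(K_2/K_0)$, so the remainder is negligible. Theorem 1 for the restricted profile gives $\alpha^*\ge(1-o(1))ma'$. The omitted durations meet $O(L\log\omega)$ cells, so Lemma 4 gives $a\le a'+O(L\log\omega)/\gamma$. Proposition 1 completes the proof. ∎

### 6.2. The choice of weights

We turn to the question of SST about $\pi$. Define the efficiencies $e_k(T)=\mathsf{LPD}_k(T)/O_k$ and $\bar e_k(T)=\mathsf{APD}_k(T)/O_k$. A rule in $\mathbb C(m,\alpha)$ is *asymptotically optimal for $\pi$* if the ratio of its $\mathsf{LPD}_\pi$ to the supremum over the class tends to one.

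**Theorem 3.** *Consider the Gaussian model and a fixed set $\mathcal D$ of $\kappa$ durations.*

*(i) Uniformly over $\mathbb C(m,\alpha)$, $\sum_ke_k(T)\le1+o(1)$. For fixed $x_k>0$ with sum one, the rule $T_h$ with $p_k=x_k/\gamma$ lies in the class and has $e_k\to x_k$.*

*(ii) For fixed positive weights $\pi_k$, FMA with window $K$ is asymptotically optimal. Every asymptotically optimal rule has $e_k\to0$ for all $k<K$.*

*(iii) Suppose $\alpha\sqrt L\to0$, and let*
$$\pi_k\propto\exp\big(k\theta^2/2-\theta z\sqrt k\big),\qquad1-\Phi(z)=1/(\kappa\gamma).$$
*The rule $T^\circ=T_h$ with $p_k=1/(\kappa\gamma)$ is asymptotically optimal for $\pi$ and has $e_k\to1/\kappa$ for all $k$. Every $T\in\mathbb C(m,\alpha)$ with $\mathsf{LPD}_\pi(T)\ge\mathsf{LPD}_\pi(T^\circ)$, in particular any exact optimizer, has $\bar e_k\to1/\kappa$ for all $k$.*

By (i), $1/\kappa$ is the best efficiency that can be guaranteed on $\mathcal D$. It also follows that bounded loss is impossible on an infinite set of durations.

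*Proof.* Rules with infinite $\mathsf{ARL}$ have $\mathsf{LPD}_\pi\le\mathsf{LPD}_K=0$ and can be ignored. For any other $T\in\mathbb C(m,\alpha)$, put $c_k=\gamma\,p_k(\mathsf{APD}_k(T))$. By Lemma 6 and (1), $c_k\le2k$. Deleting the durations with $c_k/\gamma<e^{-4L}$ leaves a regular profile. So (7) and (1) give
$$\sum_kc_k\le1+O(1/L+\alpha).\tag{12}$$

The inverse of $p_k(\cdot)$ is $\beta_k(p)=\Phi(\theta\sqrt k-z(p))$, where $z(p)=\Phi^{-1}(1-p)$. As $p\to0$, Mills' ratio gives
$$z(xp)-z(p)=-\frac{\log x+o(1)}{z(p)}\tag{13}$$
locally uniformly in $x>0$. Hence $\beta_k(xp)/\beta_k(p)\to x$, and by monotonicity this is uniform for bounded $x\ge0$. Also $\beta_k(p)=o(\beta_K(p))$ for $k<K$. By Lemma 7, $O_k\sim\beta_k(1/\gamma)$, so $e_k\le\bar e_k=c_k+o(1)$.

(i) The inequality follows from (12). The stated rule has $\mathsf{LPFA}_m\le m\sum_kp_k=\alpha$ and $e_k\ge x_k-o(1)$. The inequality then forces $e_k\to x_k$.

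(ii) Every rule has $\mathsf{LPD}_\pi\le\pi_K\beta_K(1/\gamma)(c_K+o(1))$. FMA with $p_K=1/\gamma$ achieves at least $\pi_K\beta_K(1/\gamma)$, so it is asymptotically optimal. Any asymptotically optimal rule must have $c_K\to1$, and (12) forces the other $c_k$ to zero.

(iii) Since $\beta_k'(p)=\exp(\theta\sqrt k\,z(p)-k\theta^2/2)$, the weights are proportional to $1/\beta_k'(1/(\kappa\gamma))$. If $\mathsf{LPD}_\pi(T)\ge\mathsf{LPD}_\pi(T^\circ)$, then $\sum_k\pi_k\beta_k(c_k/\gamma)\ge\sum_k\pi_k\beta_k(1/(\kappa\gamma))$. This inequality is equivalent to
$$\sum_k\int_{1/\kappa}^{c_k}\Big(1-e^{\theta\sqrt k\,[z(x/\gamma)-z]}\Big)\,dx\le\sum_kc_k-1.$$
Each integral is nonnegative. By (13), it is at least $c(\eta)/\sqrt L$ when $|c_k-1/\kappa|\ge\eta$. By (12), the right side is at most $o(1/\sqrt L)$. Thus $c_k\to1/\kappa$ for every $k$. It follows that $\mathsf{LPD}_\pi(T)\le(1+o(1))\mathsf{LPD}_\pi(T^\circ)$. The claim about $e_k(T^\circ)$ is part of (i). ∎

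### 6.3. The loss in detection probability

We return to the general model and allow every duration. Define the regret
$$\mathsf{Reg}(T)=\sup_{k\ge1}\big[O_k-\mathsf{LPD}_k(T)\big].$$

**Theorem 4.** *As $\alpha\to0$, uniformly in $m$,*
$$\inf_{T\in\mathbb C(m,\alpha)}\mathsf{Reg}(T)=\frac{\log L-\log\log L+O(1)}{2\sigma\sqrt{2\pi L/\mu}}.$$
*CUSUM with threshold $\log\gamma$ belongs to $\mathbb C(m,\alpha)$, and its regret is asymptotically equivalent to this infimum. The same holds for window-limited CUSUM with this threshold and window at least $2L/\mu$.*

*Proof.* Put $n=L/\mu$, $\Sigma_k=\sum_{i\le k}\lambda_i$ and $\mathcal K=\{k:|k-n|\le X\sqrt L\}$. The constant $X$ is chosen in the first step.

*Durations outside $\mathcal K$.* Lemma 6 and (1) give $p_k(O_k)\le2k/\gamma$. A test of size $p$ has power at most $\mathsf P_0(\Sigma_k\ge b)+e^bp$ for every $b$. Taking $b=L-2\log L$, we get for $k\le2n$
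$$O_k-\mathsf P_0(\Sigma_k\ge L+1)\le\mathsf P_0(L-2\log L\le\Sigma_k<L+1)+O(1/L).$$
For $k<n/2$ this is $O(1/L)$ by Chebyshev's inequality. For $k\in[n/2,2n]\setminus\mathcal K$, the Berry–Esseen theorem bounds it by $C(e^{-cX^2}\log L+1)/\sqrt L$, with $c,C$ independent of $X$. For $k>2n$, use $\mathsf P_0(\Sigma_{\lfloor2n\rfloor}\ge L+1)=1-O(1/L)$.

We can therefore fix $X$ so that CUSUM with any threshold at most $L+1$ loses no more than $\log L/(4\sigma\sqrt{2\pi n})$ at each $k\notin\mathcal K$. This remains true if its window is limited to any length of at least $2n$.

*Durations in $\mathcal K$.* We use Strassen's expansion (Strassen 1962; Polyanskiy, Poor, and Verdú 2010). If $\mathsf E_0|\lambda_1|^3<\infty$ and $\sigma>0$, then, uniformly for $d$ in compact subsets of $(0,1)$,
$$\log p_k(d)=-k\mu+\sigma\sqrt k\,\Phi^{-1}(d)-\tfrac12\log k+O(1).\tag{14}$$
On $\mathcal K$ we have $\ell_k=O(1)$, so $p_k(O_k)\asymp1/\gamma$ by Lemma 7. By (14) and monotonicity,
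$$x_k:=\Phi^{-1}(O_k)=\frac{k\mu-L+\frac12\log L+O(1)}{\sigma\sqrt n}.\tag{15}$$

Let $1\le t\le\log L$ and $r=t/(\sigma\sqrt{2\pi n})$. Taylor's formula gives $\Phi^{-1}(O_k-r)=x_k-r\sqrt{2\pi}\,e^{x_k^2/2}+O(r^2)$. So (14) yields $\gamma\,p_k(O_k-r)\asymp\exp(-te^{x_k^2/2})$. For the profile $d_k=O_k-r$ on $\mathcal K$, which is regular, (15) now gives
$$\gamma F\asymp\gamma\sum_{k\in\mathcal K}p_k\asymp\sum_{k\in\mathcal K}\exp\big(-te^{x_k^2/2}\big)\asymp\sqrt{L/t}\;e^{-t}.$$
Take $t=\frac12(\log L-\log\log L)+A$. For each constant $A$ and large $L$, we have $\gamma F\asymp e^{-A}$, with constants independent of $A$.

If $A$ is sufficiently negative, Theorem 1 shows that no rule in $\mathbb C(m,\alpha)$ meets this profile. Every such rule then has regret greater than $r$, which proves the lower bound.

If $A$ is sufficiently large, Lemma 1(b) gives $\sum_{k\in\mathcal K}\mathsf P(S_k\ge h_k)\le1/(2\gamma)$. Let $T$ be the minimum of $T_h$ and CUSUM with threshold $\log(2\gamma)$. It has the form (3) with all lengths allowed. The maximal inequality $\mathsf P(\sup_k\Sigma_k\ge b)\le e^{-b}$ gives
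$$\mathsf{LPFA}_m(T)\le q(m)\le mq(1)\le m\Big(\frac1{2\gamma}+\frac1{2\gamma}\Big)=\alpha.$$
The rule loses at most $r$ on $\mathcal K$, and less than $r$ elsewhere by the first step. This proves the upper bound.

The same false alarm argument puts both CUSUM rules with threshold $\log\gamma$ in the class. On $\mathcal K$ they detect with probability at least $\mathsf P_0(\Sigma_k\ge L)$. By (15) and the Berry–Esseen theorem, they lose at most $(\log L+O(1))/(2\sigma\sqrt{2\pi n})$ there. The first step covers the other durations. ∎

## 7. Conclusions and discussion

For regular profiles, no stopping time can improve by more than a constant factor on running the Neyman–Pearson tests for the different durations side by side. Durations in one cell share a single cost, and the costs of different cells add. This gives a design method: allocate the sizes $p_k$ within a budget on $F$, and read off the thresholds $h_k$.

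The converse needs only the average run length and the average detection probability, while the rule satisfies the local false alarm constraint and the Lorden-type requirement. So the formulations compared by SST need false alarm probabilities of the same order. They are asymptotically equivalent for long changes and for short Gaussian ones.

Three limitations remain. For durations of order $\log(m/\alpha)$, we have found the order of $\alpha^*$ but not its leading constant. In Theorem 3(iii), the guarantee for an arbitrary exact optimizer is averaged over the change point, and the worst-case guarantee is proved for the explicit rule $T^\circ$. Finally, the results are asymptotic. Theorem 3(ii) favors the longest FMA window as $\alpha\to0$, whereas the simulations of SST favor the shortest at moderate $\alpha$. It would be useful to locate the transition numerically.

## References

Chan, H. P., and T. L. Lai. 2006. "Maxima of Asymptotically Gaussian Random Fields and Moderate Deviation Approximations to Boundary Crossing Probabilities of Sums of Random Variables with Multidimensional Indices." *Annals of Probability* 34: 80–121.

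Dümbgen, L., and V. G. Spokoiny. 2001. "Multiscale Testing of Qualitative Hypotheses." *Annals of Statistics* 29: 124–152.

Guépié, B. K., L. Fillatre, and I. Nikiforov. 2012. "Sequential Detection of Transient Changes." *Sequential Analysis* 31: 528–547.

Guépié, B. K., L. Fillatre, and I. Nikiforov. 2017. "Detecting a Suddenly Arriving Dynamic Profile of Finite Duration." *IEEE Transactions on Information Theory* 63: 3039–3052.

Harris, T. E. 1960. "A Lower Bound for the Critical Probability in a Certain Percolation Process." *Proceedings of the Cambridge Philosophical Society* 56: 13–20.

Kabluchko, Z., and Y. Wang. 2014. "Limiting Distribution for the Maximal Standardized Increment of a Random Walk." *Stochastic Processes and Their Applications* 124: 2824–2867.

Moustakides, G. V. 2014. "Multiple Optimality Properties of the Shewhart Test." *Sequential Analysis* 33: 318–344.

Pickands, J. 1969. "Upcrossing Probabilities for Stationary Gaussian Processes." *Transactions of the American Mathematical Society* 145: 51–73.

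Pollak, M. 1985. "Optimal Detection of a Change in Distribution." *Annals of Statistics* 13: 206–227.

Pollak, M., and A. M. Krieger. 2013. "Shewhart Revisited." *Sequential Analysis* 32: 230–242.

Polyanskiy, Y., H. V. Poor, and S. Verdú. 2010. "Channel Coding Rate in the Finite Blocklength Regime." *IEEE Transactions on Information Theory* 56: 2307–2359.

Siegmund, D., and E. S. Venkatraman. 1995. "Using the Generalized Likelihood Ratio Statistic for Sequential Detection of a Change-Point." *Annals of Statistics* 23: 255–271.

Sokolov, G., V. S. Spivak, and A. G. Tartakovsky. 2022. "Detecting an Intermittent Change of Unknown Duration." arXiv:2210.17342.

Strassen, V. 1962. "Asymptotische Abschätzungen in Shannons Informationstheorie." In *Transactions of the Third Prague Conference on Information Theory*, 689–723.

Tajer, A., and J. Heydari. 2026. "Probability-Maximizing Change Detection: Finite-Window Optimality." arXiv:2609.02570.

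Tartakovsky, A. G., N. R. Berenkov, A. E. Kolessa, and I. V. Nikiforov. 2021. "Optimal Sequential Detection of Signals with Unknown Appearance and Disappearance Points in Time." *IEEE Transactions on Signal Processing* 69: 2653–2662.

Walther, G., and A. Perry. 2022. "Calibrating the Scan Statistic: Finite Sample Performance versus Asymptotics." *Journal of the Royal Statistical Society, Series B* 84. arXiv:2008.06136.

Wang, Z. J., and P. Willett. 2005. "A Variable Threshold Page Procedure for Detection of Transient Signals." *IEEE Transactions on Signal Processing* 53: 4397–4402.
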